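# Exact algorithms and conditional lower bounds for adding leader facilities in the planar $(r|p)$-centroid problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planar $(r|p)$-centroid problem, a leader with $p$ facilities and a follower with $r$ facilities compete for $n$ weighted clients. Davydov, Kochetov, and Carrizosa proved that, for fixed $r$, the best position of one leader facility can be found in polynomial time when the others are given. We show that $k$ leader facilities can be positioned optimally in time $k^{O(k)}n^{6k+O(\sqrt r)}L^{O(1)}$, where $L$ is the bit length of the input numbers. The order $\sqrt r$ is optimal under the Exponential Time Hypothesis, and the coefficient 6 is optimal under the Strong Exponential Time Hypothesis. For $k=1$ and fixed $r$, we also give an algorithm with running time $O((n^6+n^{2r+2})\log n)$ in the algebraic real RAM model. For $r=1$ it improves the known bound $O(n^8)$.

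*Keywords:* Competitive facility location; Leader–follower; Discrete Voronoi game; Parameterized complexity

## 1. Introduction

We study a sequential location game in the Euclidean plane. The leader chooses $p$ points for his facilities. The follower sees them and chooses $r$ points. Every client then goes to a nearest facility, with ties resolved in favor of the leader. The leader wants to retain as much demand as possible against the best reply.

Competitive location goes back to Hotelling [11], and the centroid terminology is due to Hakimi [10]. Drezner [8] solved the planar problem for $p=r=1$. In computational geometry the model is called the one-round discrete Voronoi game; see [7] for recent bounds on the shares of the players. The problem is $\Sigma_2^P$-hard [5,6]. De Berg, Kisfaludi-Bak, and Mehr [6] showed that it is polynomially solvable when both $p$ and $r$ are fixed.

Davydov, Kochetov, and Carrizosa [4] based a local search on the $(r|X_{p-1}+1)$-centroid problem, where only one leader facility is free. Their main theorem states that this problem is polynomially solvable for fixed $r$. The proof solves the follower problem at $O(n^6)$ candidate points. If the follower's options are enumerated, this amounts to $O(n^{2r+6})$ combinations. For $r=1$, Banik, Bhattacharya, Das, and Mukherjee [1] gave an $O(n^8)$ algorithm, which is the best bound known to us.

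In this paper we allow $k$ free facilities and obtain the following results.

- The problem is solvable in time $k^{O(k)}n^{6k+O(\sqrt r)}L^{O(1)}$. For $k=1$, the exponent of $n$ drops from $2r+6$ to $O(\sqrt r)$.
- For $k=1$ and fixed $r$, it is solvable in $O((n^6+n^{2r+2})\log n)$ algebraic operations. This is $O(n^6\log n)$ for $r=1$ and $r=2$.
- Under the Exponential Time Hypothesis (ETH), $\sqrt r$ cannot be replaced by $o(\sqrt r)$, even for $k=1$.
- Under the Strong Exponential Time Hypothesis (SETH), the exponent of $n$ cannot be smaller than $6k$ for any fixed $k$ and $r\ge 12k$.

The first bound combines the reduction to triples of disks from [4] with an algorithm of Marx and Pilipczuk [14] and with sampling of sign conditions [2]. The second one avoids solving a separate follower problem at each candidate point. Both lower bounds come from a new construction on the hexagonal lattice. We apply it to the grid tiling problem of Marx [13] and to satisfiability, where we split the variables into groups as in [15].

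Section 2 states the problem, and Section 3 treats the follower. Sections 4 and 5 present the two algorithms. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Mathematical model

Client $j\in\{1,\dots,n\}$ has position $z_j$ and demand $w_j>0$. Clients may share a position, and so may facilities. For a leader solution $X$, put $\rho_j=d(z_j,X)$, and let $D_j$ be the open disk with center $z_j$ and radius $\rho_j$. The follower *captures* client $j$ if he opens a facility in $D_j$. His best result is

$$W^*(X)=\max_{|Y|\le r}\ \sum\,(w_j \mid Y\cap D_j\ne\varnothing).$$

In the *$(r|X_{p-k}+k)$-centroid problem*, a set $X_{p-k}$ of *old* leader facilities is given. We seek $k$ *new* facilities $x_1,\dots,x_k$ that minimize $W^*(X_{p-k}\cup\{x_1,\dots,x_k\})$. The case $k=1$ is the problem of [4], and $k=p$ is the $(r|p)$-centroid problem.

The old facilities matter only through the numbers $R_j^2=d(z_j,X_{p-k})^2$, which we regard as given. Thus,

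$$\rho_j^2=\min\{R_j^2,\ |z_j-x_1|^2,\dots,|z_j-x_k|^2\},\tag{1}$$

where $R_j^2$ is omitted if $k=p$. Coordinates and demands are integers with at most $L$ bits. No general position is assumed.

ETH asserts that, for some $\gamma>0$, 3-SAT with $M$ variables cannot be solved in time $O(2^{\gamma M})$. SETH asserts that, for every $\gamma<1$, there is a clause length for which SAT cannot be solved in time $O(2^{\gamma M})$ [12].

## 3. The follower problem

It is known that $O(n^2)$ regions suffice for the follower [4,9]. We need a version of this fact that is uniform in the radii and covers degenerate cases.

A *type* $\tau$ is a client $i$ or an ordered pair $(i,j)$ of different clients. There are $n^2$ types. Put $S_i=\{l\mid z_i\in D_l\}$. If the circles bounding $D_i$ and $D_j$ have exactly two common points, let $v$ be the one to the left of the directed line $z_iz_j$, let $v'$ be the other, and put

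$$S_{(i,j)}=\{l\mid v+\theta(v'-v)\in D_l\ \text{ for all sufficiently small }\theta>0\}.$$

Otherwise put $S_{(i,j)}=\varnothing$.

**Lemma 1.** *One facility can capture all clients of a set $S$ if and only if $S\subseteq S_\tau$ for some type $\tau$. Whether $l\in S_\tau$ is decided by the signs of a fixed finite family of integer polynomials in the centers and squared radii of the at most three disks involved.*

**Proof.** By definition, the disks of $S_\tau$ have a common point. Conversely, suppose that $S\neq\varnothing$ and $K=\bigcap_{l\in S}D_l\neq\varnothing$. If $K=D_i$ for some $i$, then $S\subseteq S_i$.

Otherwise, at some point $v$ the boundary of $K$ passes from one circle to a different one. These circles are not tangent, since two tangent open disks are disjoint or nested. Consider the inner normals at $v$ of all circles of $S$ through $v$. They lie in an open half-plane, because each has a positive inner product with $y-v$ for $y\in K$. Let $i$ and $j$ give the two extreme normals. Every other normal is a nonnegative combination of these two.

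The circles $i$ and $j$ cross at $v$ and at a second point $v'$. The vector $v'-v$ has a positive inner product with both extreme normals, and hence with all of them. The remaining disks of $S$ contain $v$. Therefore $S\subseteq S_{(i,j)}$ or $S\subseteq S_{(j,i)}$.

The condition $l\in S_\tau$ is a first-order statement over the reals about at most three disks. The last claim follows from the Tarski–Seidenberg theorem [2]. □

Writing $w(S)$ for the total demand of $S$, we get

$$W^*(X)=\max_{\tau_1,\dots,\tau_r} w(S_{\tau_1}\cup\dots\cup S_{\tau_r}).\tag{2}$$

To avoid this enumeration, we use the following special case of the Disjoint Network Coverage theorem [14, Section 3.1].

**Theorem 1** (Marx and Pilipczuk). *Let $G$ be a planar graph with positive edge lengths, and let $Q$ be a set of its vertices. Each client is placed at a vertex and has a prize and a sensitivity. A vertex covers a client if their distance in $G$ is at most the sensitivity. Then $r\le|Q|$ vertices of $Q$ covering the maximum total prize can be found in time $|Q|^{O(\sqrt r)}$ times a polynomial in the input size.*

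The leader's coordinates will be algebraic numbers. A *representation of size $\Delta$* expresses all of them as rational functions of one specified real root of an integer polynomial, with all degrees and bit lengths at most $\Delta$.

**Lemma 2.** *If the new facilities have a representation of size $\Delta$, then $W^*(X)$ can be computed in time $n^{O(\sqrt r)}(k\Delta L)^{O(1)}$.*

**Proof.** We use a cylindrical algebraic decomposition in three variables: the two coordinates of a follower facility, followed by the root. It takes polynomial time [2, Chapter 11] and divides the plane into cells on which the set of captured clients is constant. A nonempty intersection of open disks meets a two-dimensional cell, and each such cell has a rational sample point of polynomial length. Keep one such point for each inclusion-maximal captured set. We get a set $Q$ that contains an optimal follower solution, and $|Q|\le n^2$ by Lemma 1. Discard the clients that no point of $Q$ captures.

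Choose a rational $\gamma>0$ such that $2\gamma\le\rho_j-|q-z_j|$ for all $q\in Q\cap D_j$ and all $j$. These differences are positive algebraic numbers of polynomial degree and bit length, so $\gamma$ can be chosen of polynomial length. Choose rational sensitivities $s_j\in[\rho_j-\gamma,\rho_j)$.

Draw all segments from $Q$ to the clients, merge overlapping parts, and make all endpoints and crossings vertices. Round the edge lengths up to rationals, with total error at most $\gamma$. In the resulting planar graph $G$,

$$|q-z_j|\le d_G(q,z_j)\le|q-z_j|+\gamma .$$

Hence $d_G(q,z_j)\le s_j$ if and only if $q\in D_j$. Apply Theorem 1 with prizes $w_j$ and with $\min\{r,|Q|\}$ vertices. □

## 4. Subproblem for $k$ facilities of the leader

We need the following result [2, Chapter 13].

**Theorem 2** (Basu, Pollack, and Roy). *Consider $s$ integer polynomials of bounded degree in $d$ variables, with coefficients of bit length $O(L)$. In time $s^{d+O(1)}2^{O(d)}L^{O(1)}$ one can compute a list of points of $\mathbb R^d$ on which every realizable sign vector of the polynomials occurs. Each point has a representation of size $2^{O(d)}(L+\log s)^{O(1)}$.*

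**Theorem 3.** *For all $k,r\ge1$, the $(r|X_{p-k}+k)$-centroid problem can be solved in time $k^{O(k)}n^{6k+O(\sqrt r)}L^{O(1)}$.*

**Proof.** By (1), each $\rho_j^2$ is the minimum of at most $k+1$ polynomials in the $2k$ coordinates of the new facilities. We form a family $\mathcal P$ in two steps. First, for each client, include the pairwise differences of these polynomials. Second, for each type $\tau$ and client $l$, include the polynomials of Lemma 1 under all of the at most $(k+1)^3$ substitutions for the squared radii. The family has $O(k^3n^3)$ members of bounded degree.

The signs of the first group determine which terms attain the minima in (1). The signs of the second group then determine all sets $S_\tau$. By (2), the value $W^*$ depends only on the sign vector of $\mathcal P$.

Thus, for $d=2k$, the list of Theorem 2 contains an optimal solution. It is computed in time $k^{O(k)}n^{6k+O(1)}L^{O(1)}$. We evaluate each of its members by Lemma 2 and return the best one. □

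## 5. Subproblem for one facility and small $r$

Let $k=1$. In this section we use the algebraic real RAM model that is customary for arrangements [16]. Operations on a constant number of bivariate polynomials of bounded degree, such as factoring and finding common zeros, take unit time.

A *curve* is the real zero set of an irreducible polynomial of bounded degree. We rotate the plane so that none of our curves is a vertical line. Each curve is cut, once and for all, into $O(1)$ points and open arcs that are graphs of continuous functions. The arrangement $\mathcal A(\Gamma)$ of a family $\Gamma$ has these points and the intersections of different curves as its vertices. Its vertices, edges, and faces are called *cells*. A *table* lists the values of a function that is constant on each cell.

**Lemma 3.** *Let $\Gamma$ consist of $m$ curves. Suppose that functions $h_a$ are given by tables on arrangements $\mathcal A(\Gamma_a)$, where $\Gamma_a\subseteq\Gamma$, with $E$ cells in total. Then the table of $h=\sum_a h_a$ on $\mathcal A(\Gamma)$ can be computed in time $O(m^2+E)$, after a preprocessing of time $O((m^2+E)\log m)$ that does not depend on the values.*

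**Proof.** In the preprocessing we construct $\mathcal A(\Gamma)$ by a plane sweep. We record the faces directly above and below each edge and vertex. We locate in $\mathcal A(\Gamma)$ all vertices of the smaller arrangements, and we locate one point $x_0$, lying on no curve, in every arrangement.

For a function $g$, define its jumps

$$g^\pm(x)=g(x)-\lim_{\theta\downarrow0}g(x\pm(0,\theta)).$$

The jumps of $h_a$ vanish on the faces of $\mathcal A(\Gamma_a)$ and are constant on its edges. Moreover, $h^\pm=\sum_a h_a^\pm$.

A vertex of $\mathcal A(\Gamma_a)$ contributes to one vertex of $\mathcal A(\Gamma)$. An edge of $\mathcal A(\Gamma_a)$ contributes a constant to a consecutive run of edges and vertices along one arc. We record this contribution at the two ends of the run and then take prefix sums along every arc. A vertex lying on several arcs collects the sums from all of them. This gives $h^+$ and $h^-$ everywhere in time $O(m^2+E)$.

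Finally, compute $h(x_0)$ directly. Across an edge, the values of $h$ on the two faces differ by $h^+-h^-$. A traversal of the faces therefore gives $h$ on all faces, and the jumps give it on the other cells. □

**Theorem 4.** *For fixed $r$, the $(r|X_{p-1}+1)$-centroid problem can be solved in time $O((n^6+n^{2r+2})\log n)$ in the algebraic real RAM model.*

**Proof.** Let $x$ be the new facility. By Lemma 1 and (1), each set $Z_{\tau l}=\{x\mid l\in S_\tau\}$ is a union of cells of an arrangement of $O(1)$ curves. Let $\Gamma$ be the family of all these $O(n^3)$ curves, without repetitions. For a tuple $T=(\tau_1,\dots,\tau_r)$, put

$$w_T(x)=\sum\,(w_l\mid x\in Z_{\tau_1l}\cup\dots\cup Z_{\tau_rl}).$$

This is a sum of $n$ functions, each defined by $O(1)$ curves. Lemma 3 gives its table on an arrangement of $O(n)$ curves in time $O(n^2\log n)$. The tables of all $n^{2r}$ tuples have $O(n^{2r+2})$ cells in total.

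By (2), the objective function is $\max_T w_T(x)$. Hence the optimal value occurs in one of the tables. For a number $W$, let $c_W(x)$ count the tuples with $w_T(x)>W$. The optimal value is at most $W$ if and only if $c_W$ vanishes on some cell of $\mathcal A(\Gamma)$.

The function $c_W$ is a sum of indicator functions with known tables. After one preprocessing, Lemma 3 computes it in time $O(n^6+n^{2r+2})$. A binary search over the sorted table entries needs $O(\log n)$ such computations. For the least feasible $W$, any point where $c_W$ vanishes is optimal. □

The model of [1] also allows the follower to own an old set of facilities $Y_0$. Theorem 4 covers this case as well. It suffices to add the set $\{x\mid d(z_l,Y_0)<\rho_l\}$ to the union in the definition of $w_T$.

## 6. Lower bounds

### 6.1. A game on the hexagonal lattice

Let $e_1,e_2,e_3$ be unit vectors with sum zero. The *positive* vertices of the hexagonal lattice are the integer combinations of the differences $e_i-e_j$. The *negative* vertices are their translates by $e_1$. A vertex $v$ with sign $\sigma_v=\pm1$ has the neighbor $v+\sigma_ve_i$ *in direction $i$*.

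A *lattice game* is given by the following data.

- Disjoint sets $V_L$ and $V_F$ of $k$ and $r$ vertices, within distance $O(r)$ of the origin. All neighbors of a vertex of $V_L$ belong to $V_F$, and no two vertices of $V_L$ have a common neighbor.
- A nonempty finite list $T_\pi$ of integers for each *port* $\pi=(y,i)$, where $y\in V_F$ and $i\in\{1,2,3\}$.
- An integer $H\ge0$ and an odd integer $B_0\ge1$. We write $\psi(t)$ for the integer nearest to $t/B_0$.

If $y,y'\in V_F$ are neighbors in direction $i$, the ports $(y,i)$ and $(y',i)$ form a *link*.

A *move* of the leader assigns to each $x\in V_L$ three integers $q_{x1},q_{x2},q_{x3}\le H$ with sum zero. Put $q_y=q_{xi}$ if $y$ is the neighbor of $x\in V_L$ in direction $i$, and $q_y=0$ for the other $y\in V_F$. An *answer* of the follower is a choice of $t_\pi\in T_\pi$ for all ports such that

$$t_{y1}+t_{y2}+t_{y3}=q_y\quad\text{for all } y\in V_F,\qquad \psi(t_\pi)+\psi(t_{\pi'})=0\quad\text{for all links }\pi,\pi'.\tag{3}$$

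The leader *wins* if some move has no answer. Let $\Lambda=2H+4+\max|t|$, where $t$ runs over all lists.

**Lemma 4.** *From a lattice game one can construct, in polynomial time, an instance of the $(r|X_{p-k}+k)$-centroid problem and a number $W$ such that the leader wins the game if and only if the optimal value is less than $W$. The instance has at most $6r$ old facilities and $O(\sum_\pi|T_\pi|)$ clients, and $L=O(\log(r\Lambda))$.*

**Proof.** We describe the construction and then prove the two implications.

*Sites and old facilities.* The midpoint of an edge is an *edge site*. For an edge parallel to $e_i$, its *apex* is the midpoint plus the vector $e_i/2$ rotated counterclockwise by $90^\circ$. Each vertex $v$ has three *guards* $v-\frac35\sigma_ve_i$ and three *guard sites* $v-\frac3{10}\sigma_ve_i$. Vertices, apexes, and guards are called *marked points*.

All guards and apexes lie within distance $0.4$ of the center of a hexagon. The law of cosines gives the following facts.

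- An edge site is at distance $0.5$ from the ends and the apex of its edge. All other marked points are farther than $0.55$; the nearest are guards, at distance $\sqrt{0.31}$.
- A guard site is at distance $0.3$ from its vertex and its guard. All other marked points are farther than $0.42$; the nearest are apexes.
- Guard sites of different vertices are at least $0.7$ apart.

We now replace the $e_i$ by fixed, sufficiently close rational vectors with sum zero. Each site remains exactly equidistant from its two or three nearest marked points. By periodicity, the distances $0.5$, $0.3$, and $0.7$ change by less than $0.01$, and the strict bounds persist.

We put old facilities at the guards of all $y\in V_F$. We also put one at the apex of every edge that has an end in $V_F$ and no end in $V_L$. The *owner* of a guard site is its guard. The site of a port $(y,i)$ is the midpoint of the edge at $y$ in direction $i$. Its owner is the other end of this edge if that end is in $V_L$, and the apex otherwise.

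The *zone* of $y\in V_F$ is the union of the disks of radius $0.33$ around its guard sites. The zone of $x\in V_L$ is the disk of radius $0.03$ around $x$. All zones are pairwise disjoint.

*Linearization.* Let $C$ be a large constant, and let $\varepsilon=1/(C'\Lambda^2)$, where the integer constant $C'$ is large compared with $C$. A placement is *standard* if it has one facility at $v+\varepsilon\eta_v$, with $|\eta_v|\le C\Lambda$, for each $v\in V_L\cup V_F$. These are the new leader facilities for $v\in V_L$ and the follower facilities for $v\in V_F$. Define

$$\mu_{yi}=\tfrac12\sigma_y\,e_i\cdot\eta_y\quad(y\in V_F),\qquad \nu_{xi}=-\tfrac12\sigma_x\,e_i\cdot\eta_x\quad(x\in V_L).$$

Each of these triples has sum zero, and every triple with sum zero corresponds to a unique displacement. Put $\lambda_{yi}=\mu_{yi}+\nu_{xi}$ if the neighbor of $y$ in direction $i$ is some $x\in V_L$. Put $\lambda_{yi}=\mu_{yi}$ otherwise.

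Let $s$ be a site of $y\in V_F$ with owner $f$, and set $\eta_f=0$ if $f$ is old. Consider a client at $z=s+\varepsilon\zeta$ with $|\zeta|=O(\Lambda)$. In a standard placement, only the facilities associated with the marked points nearest to $s$ compete for this client. Since $|s-f|=|s-y|$, we have

$$|z-f-\varepsilon\eta_f|^2-|z-y-\varepsilon\eta_y|^2=2\varepsilon\big[(s-y)\cdot\eta_y-(s-f)\cdot\eta_f-(f-y)\cdot\zeta+\delta\big].\tag{4}$$

Here $|\delta|=O(\varepsilon\Lambda^2)\le1/200$. The first two terms in the brackets add up to $\lambda_\pi$ at the site of a port $\pi$, and to $-\frac35\mu_{yi}$ at the $i$th guard site.

A client at the site of $\pi=(y,i)$ has *threshold $t$ at $\pi$* if $(f-y)\cdot\zeta=t-\frac14$. By (4),

$$\text{the facility of $y$ captures it if }\lambda_\pi\ge t-0.24,\ \text{ and only if }\lambda_\pi\ge t-0.26.\tag{5}$$

At the site of a link, the vectors $f-y$ and $f-y'$ are orthogonal. Hence the thresholds at its two ports can be prescribed independently. If only one is specified, the other is $\Lambda+1$. At all other sites we take $\zeta$ parallel to $f-y$.

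*Clients.* Put $\varphi_\pi(t)=2t-\psi(t)$ if $\pi$ belongs to a link, and $\varphi_\pi(t)=2t$ otherwise. These functions are strictly increasing on the integers. We create four kinds of clients.

1. *Light clients.* For consecutive elements $t'<t$ of $T_\pi$, create a client with threshold $t$ at $\pi$ and demand $\varphi_\pi(t)-\varphi_\pi(t')$. Let $\omega$ be the total demand of all light clients, and let $\beta=-\sum_\pi\varphi_\pi(\min T_\pi)$.

2. *Mandatory clients*, of demand $\Omega=\omega+|\beta|+1$. For each port $\pi$, create one with threshold $\min T_\pi$. For each link, fix an order $\pi,\pi'$ of its ports. For each $t\in T_\pi$, create one with threshold $t^+$ at $\pi$ and threshold $t^*$ at $\pi'$, where
$$t^+=\min\{u\in T_\pi\mid u>t\},\qquad t^*=\min\{u\in T_{\pi'}\mid\psi(t)+\psi(u)\ge0\}.$$
The minimum of an empty set is taken to be $\Lambda+1$. Let $m_0$ be the number of mandatory clients, and let $U=(m_0+1)\Omega$.

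3. *Anchors*, of demand $3U$. At each guard site of each $y\in V_F$, create one with $(f-y)\cdot\zeta=-\frac35\Lambda$. By (4), in a standard placement the $i$th anchor is captured if $\mu_{yi}\le\Lambda-0.01$, and only if $\mu_{yi}\le\Lambda+0.01$.

4. *Sentinels*, of demand $4U$. For each $x\in V_L$, create one at each corner of the triangle $\{x+\varepsilon\eta_x\mid\nu_{x1},\nu_{x2},\nu_{x3}\le H\}$. If $H=0$, the three corners coincide.

Set $W=9rU+m_0\Omega+\beta$. Then $9rU<W<(9r+1)U$, and the light and mandatory clients have total demand less than $U$. All coordinates have a common denominator $O(\Lambda^2)$, so scaling gives the stated size bounds.

*Case 1: Some move $q$ has no answer.* The leader opens his facilities with $\nu_{xi}=q_{xi}$. They lie in the sentinel triangles. Suppose that the follower captures at least $W$.

The captured demand of anchors and sentinels is a multiple of $U$, so it is at least $9rU$. A facility that captures an anchor or a sentinel lies in the corresponding zone. No facility captures all three sentinels of $x$, since they would then lie in an open half-plane that misses the leader's facility in their triangle. Thus one facility captures at most $8U$ of sentinels or at most $9U$ of anchors. It follows that each $y\in V_F$ has its own follower facility, which captures its three anchors.

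Let this facility be at $y+u$, and let $s_1,s_2,s_3$ be the guard sites of $y$. Then $|y+u-s_i|\le|y-s_i|+O(\varepsilon\Lambda)$. Squaring gives $-u\cdot(s_i-y)\le O(\varepsilon\Lambda)$ for each $i$. The vectors $s_i-y$ span the plane and sum to zero, so $|u|=O(\varepsilon\Lambda)$, with a constant independent of $C$. Hence the placement is standard.

The light and mandatory clients must contribute at least $m_0\Omega+\beta$. By the choice of $\Omega$, all mandatory clients are captured, and the light clients contribute at least $\beta$.

Put $\ell_\pi=\lfloor\lambda_\pi+0.26\rfloor$. By (5), capturing a client through a threshold $t$ at $\pi$ requires $t\le\ell_\pi$. On a link, the anchors give $\ell_\pi\le\Lambda$, so the threshold $\Lambda+1$ is never reached. The mandatory clients of the ports now give $\ell_\pi\ge\min T_\pi$. Let $t_\pi$ be the largest element of $T_\pi$ not exceeding $\ell_\pi$.

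Since $\sum_i\lambda_{yi}=q_y$ and $3\cdot0.26<1$, we have

$$t_{y1}+t_{y2}+t_{y3}\le q_y.\tag{6}$$

On a link $\pi,\pi'$, the mandatory client created for $t=t_\pi$ is not captured through $\pi$. Hence $t^*\le t_{\pi'}$, and

$$\psi(t_\pi)+\psi(t_{\pi'})\ge0.\tag{7}$$

The light clients contribute at most $\beta+\sum_\pi\varphi_\pi(t_\pi)$. Using $\sum_yq_y=0$, we obtain

$$0\le\sum_\pi\varphi_\pi(t_\pi)=2\sum_y\Big(\sum_it_{yi}-q_y\Big)-\sum_{\text{links}}\big(\psi(t_\pi)+\psi(t_{\pi'})\big).$$

Thus all inequalities (6) and (7) are equalities. We have found an answer to $q$, a contradiction.

*Case 2: Every move has an answer.* Take any $k$ new facilities. We show that the follower captures at least $W$. Call a zone *free* if it contains no new facility. In a free zone, a follower facility at the vertex captures all three anchors or all three sentinels.

*Case 2a: The zone of some $x\in V_L$ is free.* At least $r$ of the $r+k$ zones are free. The follower uses $r$ of them, including that of $x$. He captures at least $9(r-1)U+12U>W$.

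*Case 2b: No zone of $V_L$ is free, but some new facility is outside its sentinel triangle.* Each zone of $V_L$ contains exactly one new facility, and all zones of $V_F$ are free. The projection of the outside facility onto its triangle is strictly closer to all three corners. The follower uses this projection and $r-1$ vertices of $V_F$. Again he captures at least $9(r-1)U+12U$.

*Case 2c: Each sentinel triangle contains a new facility.* For each $x\in V_L$, the integer $\sum_i\lfloor\nu_{xi}+\frac23\rfloor$ is greater than $-1$. Hence there are integers $q_{xi}\le\nu_{xi}+\frac23$ with sum zero. They satisfy $q_{xi}\le H$ and $q_{xi}\ge\nu_{xi}-\frac43$. Let $(t_\pi)$ be an answer to this move, and define $\nu_y$ from $\nu$ as $q_y$ is defined from $q$. The follower chooses

$$\lambda_{yi}=t_{yi}+\tfrac13(\nu_y-q_y).$$

The corresponding numbers $\mu_{yi}$ have sum zero at each $y$ and satisfy $|\mu_{yi}|\le\Lambda-1$. So they define a standard placement that captures all anchors.

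Since $\lambda_\pi\ge t_\pi-\frac29$, condition (5) shows that every client with a threshold at most $t_\pi$ at $\pi$ is captured. This includes all mandatory clients. Indeed, on a link, $t<t_\pi$ implies $t^+\le t_\pi$, and $t\ge t_\pi$ implies $t^*\le t_{\pi'}$. By (3), the light clients contribute at least $\beta+\sum_\pi\varphi_\pi(t_\pi)=\beta$. The total is at least $W$. □

### 6.2. Dependence on the number of follower facilities

In the *grid tiling problem*, we are given nonempty sets $S_{uv}\subseteq\{0,\dots,N-1\}^2$ for $1\le u,v\le g$. We ask for pairs $(a_{uv},b_{uv})\in S_{uv}$ such that $a_{uv}=a_{u+1,v}$ and $b_{uv}=b_{u,v+1}$ whenever the indices are in range. Under ETH, this problem has no algorithm with running time $f(g)N^{o(g)}$ for any computable $f$ [13], [3, Chapter 14].

**Theorem 5.** *Assume ETH and fix $k\ge1$. The $(r|X_{p-k}+k)$-centroid problem cannot be solved in time $f(r)\,n^{o(\sqrt r)}L^{O(1)}$ for any computable function $f$.*

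**Proof.** Take $H=0$ and $B_0=1$. For each $u,v$, put into $V_F$ the vertices

$$P_{uv}=u(e_3-e_1)+v(e_3-e_2),\qquad Q_{uv}=P_{uv}+e_3.$$

The three ports of $P_{uv}$ receive the lists

$$\{Na\mid0\le a<N\},\qquad\{b\mid0\le b<N\},\qquad\{-Na-b\mid(a,b)\in S_{uv}\}.$$

The ports of $Q_{uv}$ receive the negated lists. Away from these vertices, add $k$ well-separated vertices of $V_L$, and give all ports of their neighbors the list $\{0\}$.

The only move is $q=0$. The vertex equations in (3) say that each of $P_{uv}$ and $Q_{uv}$ selects a pair from $S_{uv}$. The link in direction 3 makes the two pairs equal. The other neighbors of $Q_{uv}$ are $P_{u+1,v}$ in direction 1 and $P_{u,v+1}$ in direction 2. These links express the tiling conditions. Hence an answer exists if and only if a tiling exists.

Lemma 4 gives an instance with $r=2g^2+3k$, $n=O(g^2N^2)$, and $L=O(\log(gN))$. The claim follows. □

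### 6.3. Dependence on the number of new leader facilities

**Theorem 6.** *Assume SETH and fix $k\ge1$, $r\ge12k$, and $\delta>0$. The $(r|X_{p-k}+k)$-centroid problem cannot be solved in time $O(n^{6k-\delta})L^{O(1)}$.*

**Proof.** Consider a CNF formula with $M$ variables and with clauses numbered $0,\dots,m-1$. Put $N=2^{\lceil M/(6k)\rceil}$. Split the variables into $6k$ groups of size at most $\log_2N$. Number the truth assignments of each group by the residues modulo $N$, with repetitions if necessary.

Let $V_L=\{2h(e_1-e_2)\mid1\le h\le k\}$. Let $V_F$ consist of all other vertices of the hexagons that contain a vertex of $V_L$. These vertices form a cycle of length 12 around each vertex of $V_L$, and consecutive cycles meet. Hence $V_F$ is connected and has at most $12k$ vertices.

Put

$$B=4N+1,\qquad B_0=B^3,\qquad H=N(1+B+B^2),\qquad(\kappa_1,\kappa_2,\kappa_3)=(1,m,-m-1).$$

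In any move, $|q_y|\le2H=(B^3-1)/2$. So $q_y$ has a unique expansion $a_{y1}+a_{y2}B+a_{y3}B^2$ with digits $|a_{yi}|\le2N$. Initially, the port $(y,i)$ receives the list of numbers

$$t=\sigma_y\kappa_i\,c\,B^3+aB^{i-1},\qquad0\le c<m,\quad|a|\le2N.$$

For such a number, $\psi(t)=\sigma_y\kappa_ic$.

Suppose that the three ports of $y$ select $(c_1,a_1)$, $(c_2,a_2)$, and $(c_3,a_3)$. The vertex equation in (3) holds if and only if $a_i=a_{yi}$ for all $i$ and $c_1+mc_2=c_3+mc_3$. The last equality means that $c_1=c_2=c_3$. A link condition says that both ends select the same $c$. Since $V_F$ is connected, an answer consists of one common clause $c$ together with the digits of the move.

The neighbors of the vertices of $V_L$ in directions 1 and 2 have $6k$ ports in total. Attach one group of variables to each of these ports. From its list, delete the number corresponding to $(c,a)$ whenever the assignment $a\bmod N$ of the group satisfies clause $c$. If a list becomes empty, the formula is satisfiable and we stop.

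The digits of a move now specify an assignment of all variables. The move has an answer if and only if this assignment falsifies some clause. Every assignment is specified by some move: choose the digits of $q_{x1}$ and $q_{x2}$ in $\{0,\dots,N-1\}$ and put $q_{x3}=-q_{x1}-q_{x2}$. Therefore the leader wins if and only if the formula is satisfiable. To reach $|V_F|=r$, we add isolated vertices with lists $\{0\}$.

Lemma 4 gives an instance with $n=O(rmN)$ and $L=O(\log(rmN))$. An algorithm with the stated running time would decide satisfiability in time $2^{(1-\delta/(6k))M}(mM)^{O(1)}$. This contradicts SETH. □

Taking $r=12k$ and $k$ large, we see that under SETH the coefficient 6 in Theorem 3 cannot be replaced by any smaller constant. We also obtain bounds for the problem without old facilities.

**Corollary 1.** *The planar $(r|p)$-centroid problem can be solved in time $p^{O(p)}n^{6p+O(\sqrt p)}L^{O(1)}$, whatever the value of $r$. Under ETH, it cannot be solved in time $f(p)\,n^{o(p)}L^{O(1)}$ for any computable function $f$.*

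**Proof.** With two facilities close to each leader facility, on opposite sides of it in a generic direction, the follower captures every client not located at a leader facility. Hence we may replace $r$ by $\min\{r,2p\}$ and apply Theorem 3 with $k=p$.

For the lower bound, apply the reduction of Theorem 6 to a 3-CNF formula with $r=12k$. Then $k\le p\le73k$. Replace each old facility by a client of demand $W$ at the same point, and let the leader place all $p$ facilities. To keep the follower below $W$, he must occupy all these points, which restores the previous instance. An algorithm with exponent $o(p)$, used with a large fixed $k$, would then solve 3-SAT in time $O(2^{\gamma M})$ for any prescribed $\gamma>0$. □

## 7. Conclusions

We have shown that $k$ leader facilities can be added optimally with exponent $6k+O(\sqrt r)$. The order of the second term is optimal under ETH, and the coefficient of the first is optimal under SETH. For one new leader facility and at most two follower facilities, $O(n^6\log n)$ algebraic operations suffice.

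Theorem 6 requires $r\ge12k$ and uses unequal demands. It remains open whether the exponent 6 can be lowered for $k=r=1$, or for unit demands. We also do not know the best coefficient of $p$ in Corollary 1. The algorithms have not been implemented, and their use within a local search remains to be studied.
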